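# Pontryagin's Principle for Elliptic Variational Inequalities with Control in the Principal Part and Nondifferentiable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of the Dirichlet problem for $-\operatorname{div}(a(x,u)\nabla y)+\varphi(x,y,u)+\beta(y)\ni0$, with an integral cost and pointwise, possibly nonconvex, control constraints. Here $\beta$ is any maximal monotone graph whose domain contains $0$, and $a$ is bounded, measurable and elliptic. As functions of the state, $\varphi$ is only continuous and nondecreasing, and the cost integrand is locally Lipschitz. We prove a Pontryagin principle by combining laminated variations, an adjoint equation built from secant slopes, and Brouwer's theorem. The multiplier is bounded from below in terms of Dini derivatives at the optimal state, and from above where the difference quotients have an integrable bound. At corners with finite slopes in that region, its slope can be prescribed for one sign of the costate. If the principal part is not controlled and the data satisfy uniform local bounds and Lipschitz conditions and have one-sided derivatives, the conditions are equivalent to first-order stationarity in Ekeland's metric.

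## 1. Introduction

We are concerned with necessary conditions for the optimal control of a semilinear elliptic variational inequality defined by a maximal monotone graph $\beta$ in $\mathbb R\times\mathbb R$. The control set need not be convex, and the control may act on the principal part of the operator as well as on the semilinear term.

Bonnans and Tiba [4, Theorem 5.1] proved Pontryagin's principle for a general graph. They assumed a fixed principal part with $C^1$ coefficients, a bounded control set, and data differentiable in the state. Their multiplier is described as a weak limit of the terms $\beta_\varepsilon'(y^\varepsilon)p^\varepsilon$ of a smoothed problem. State constraints were added by Yong [23] and by Bonnans and Casas [3].

For Lipschitz nonlinearities, smoothing leads to a potential in Clarke's gradient [2], [6]. Sharper systems are known for particular graphs and convex control sets: see [14], [21], [22] for the obstacle, [6], [16] for a single corner, and [5] for fractional powers. With control constraints, the strongest of these systems require a qualification condition [16], [21].

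For equations with control in the principal part, Pontryagin's principle was obtained by Raitums (see the account in [20]), Lou and Yong [13], and D. Wachsmuth [20]. Coefficient control of the obstacle problem is treated by convex variations in [11], [17]. We know of no earlier Pontryagin principle for a variational inequality with such controls.

Our main result, Theorem 5.1, goes further in three respects.

First, the control enters the principal part while the graph remains arbitrary. The coefficients are measurable and possibly nonsymmetric, the domain is any bounded open set, and the control set may be unbounded. No differentiability in the state is assumed.

Second, the multiplier is estimated by Dini derivatives at the optimal state itself, which can span a much smaller interval than Clarke's gradient. The lower estimate always holds. The upper estimate requires an integrable bound on the difference quotients, so it does not in general apply across a level set where $\beta$ jumps.

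Third, we obtain a multiplier for each choice of certain slopes, with no qualification condition. This family of conditions is also sufficient for first-order stationarity when the principal part is not controlled and the data satisfy uniform local bounds and Lipschitz conditions and have one-sided derivatives (Theorem 5.2).

The proof does not minimize a perturbed problem. To each convex combination of finitely many variations we attach a costate, defined by the secant slopes of the state which that combination produces. Brouwer's theorem then selects a combination whose costate is suitable for all these variations at once.

Several ingredients come from earlier work. Laminates and H-convergence are those of Murat and Tartar [15], and we use them as variations following [13]. Adjoint equations with secant coefficients appear in Sturm's averaged adjoint method [19]. Multiplier rules using derivatives at the reference point only go back to Halkin [8], who used Brouwer's theorem, and Ioffe [12]. Harder [9] used a fixed-point argument to prescribe a branch for the multipliers of finite-dimensional complementarity problems; see also [10], and the left and right adjoint states of [16].

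Section 2 states the problem and shows that it is well posed. Section 3 constructs the variations, and Section 4 derives approximate optimality conditions. In Section 5 we pass to the limit, examine particular graphs, and prove the converse. The Appendix proves the lamination formula.

## 2. Statement of the Problem

Let $\Omega\subset\mathbb R^n$ be bounded and open. Put $V=H_0^1(\Omega)$, $\|y\|_V=\|\nabla y\|_2$ and $V'=H^{-1}(\Omega)$, and write $y^\pm=\max(\pm y,0)$. Fix $s\in[2,\infty)$ with $s>n/2$. Let $K$ be a separable metric space and $\beta$ a maximal monotone graph in $\mathbb R\times\mathbb R$ with $0\in\operatorname{dom}\beta$. The state $y=y_u$ solves

$$-\operatorname{div}\big(a(x,u(x))\nabla y\big)+\varphi(x,y,u(x))+\beta(y)\ni0\ \text{ in }\Omega,\qquad y\in V. \tag{2.1}$$

Moving a constant from $\beta$ to $\varphi$, we assume that $0\in\beta(0)$. The cost and the control problem are

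$$J(u)=\int_\Omega L(x,y_u(x),u(x))\,dx, \tag{2.2}$$

$$\min J(u),\qquad u\in\mathcal U. \tag{2.3}$$

A *mixture* of $v_0,\dots,v_N$ is a control equal to $v_i$ on $E_i$, where $(E_i)$ is a measurable partition of $\Omega$. We assume that $\mathcal U$ is a set of measurable maps $\Omega\to K$ which contains all mixtures of its elements.

Write $a_u(x)=a(x,u(x))$, $\varphi_u(x,y)=\varphi(x,y,u(x))$ and $L_u(x,y)=L(x,y,u(x))$. For each $u\in\mathcal U$ we assume the following, with bounds that may depend on $u$.

- **(2.4)** The matrix field $a_u$ is measurable, bounded and uniformly elliptic.
- **(2.5)** $\varphi_u$ is a Carathéodory function, nondecreasing in $y$, and $\varphi_u(\cdot,y)\in L^s(\Omega)$ for each $y\in\mathbb R$.
- **(2.6)** $L_u$ is a Carathéodory function, $L_u(\cdot,0)\in L^1(\Omega)$, and on each bounded interval $L_u(x,\cdot)$ has a Lipschitz constant belonging to $L^s(\Omega)$.

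We shall often use Stampacchia's truncation estimate [18]. Let $b$ be a bounded measurable matrix field with ellipticity constant $\alpha$. If $y\in V$, $g\in L^2(\Omega)$, $gy\ge0$ and $-\operatorname{div}(b\nabla y)+g=f\in L^s(\Omega)$, then

$$\|y\|_V+\|y\|_\infty\le C_1\|f\|_s,\qquad C_1=C_1(\Omega,s,\alpha). \tag{2.7}$$

**Theorem 2.1.** *Let $b$ and $\phi$ have the properties in* (2.4) *and* (2.5). *There is a unique pair $(y,\xi)\in(V\cap L^\infty(\Omega))\times L^s(\Omega)$ with $-\operatorname{div}(b\nabla y)+\phi(\cdot,y)+\xi=0$ and $\xi\in\beta(y)$ a.e. Moreover,*

$$\|y\|_V+\|y\|_\infty\le C_1\|\phi(\cdot,0)\|_s,\qquad \|\xi\|_s\le\|\phi(\cdot,y)\|_s .$$

*Proof.* Truncate the second argument of $\phi$ at $\pm C_1\|\phi(\cdot,0)\|_s$, and replace $\beta$ by its Yosida approximation $\beta_\varepsilon$. The Minty–Browder theorem gives a solution $y_\varepsilon$. By (2.7) it satisfies the first estimate, so the truncation is inactive. Testing with $|\beta_\varepsilon(y_\varepsilon)|^{s-2}\beta_\varepsilon(y_\varepsilon)$, as in [4, Appendix], gives the second estimate.

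Along a subsequence, $y_\varepsilon\to y$ weakly in $V$, strongly in $L^2$ and a.e., and $\beta_\varepsilon(y_\varepsilon)\rightharpoonup\xi$ in $L^s$. Since $\beta_\varepsilon(y_\varepsilon)\in\beta(y_\varepsilon-\varepsilon\beta_\varepsilon(y_\varepsilon))$, the strong-weak closedness of maximal monotone operators gives $\xi\in\beta(y)$. Uniqueness follows from monotonicity. □

Let $d(u,v)=\operatorname{mes}\{u\ne v\}$ be Ekeland's metric. We call $\bar u\in\mathcal U$ *stationary* if, for each finite family in $\mathcal U$ and each $\kappa>0$, there is $\delta>0$ such that

$$J(u)\ge J(\bar u)-\kappa\,d(u,\bar u) \tag{2.8}$$

for every mixture $u$ of that family with $d(u,\bar u)<\delta$. Solutions of (2.3) are stationary. So are local solutions for $d$, and local solutions in $L^r(\Omega)$ when $\mathcal U\subset L^r(\Omega)$ and $r<\infty$.

**Remark 2.1.** The data and feasible controls of [4] satisfy these hypotheses, whether or not $K$ is bounded.

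From now on we fix $\bar u\in\mathcal U$, with associated pair $(\bar y,\bar\xi)$ and data $\bar a,\bar\varphi,\bar L$. We put $A=-\operatorname{div}(\bar a\nabla\,\cdot)$ and denote its adjoint by $A^*$. Since $A\bar y\in L^s(\Omega)$, the state $\bar y$ is continuous in $\Omega$ [18]. We center the data at this state:

$$\begin{aligned}\gamma(x,z)&=\bar\varphi(x,\bar y+z)-\bar\varphi(x,\bar y)+\beta(\bar y+z)-\bar\xi,\\ G(x,z)&=\bar L(x,\bar y+Tz)-\bar L(x,\bar y),\end{aligned} \tag{2.9}$$

where $T$ is the projection onto $[-1,1]$. For a.e. $x$, $\gamma(x,\cdot)$ is a maximal monotone graph through the origin, and $G(x,\cdot)$ has a global Lipschitz constant $M(x)$, with $M\in L^s(\Omega)$. We often omit the variable $x$.

## 3. The Lamination Process

### 3.1. *Relaxed Controls*

Fix $v_0=\bar u$ and $v_1,\dots,v_N\in\mathcal U$. Choose $\alpha,\alpha'>0$ such that all $a_{v_i}$ belong to the set $\mathcal M$ of measurable matrix fields $b$ satisfying, a.e.,

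$$bX\cdot X\ge\alpha|X|^2,\qquad b^{-1}X\cdot X\ge\alpha'|X|^2\qquad(X\in\mathbb R^n).$$

A sequence $b_k\in\mathcal M$ *H-converges* to $b$ if, for each $f\in V'$, the solutions in $V$ of $-\operatorname{div}(b_k\nabla y_k)=f=-\operatorname{div}(b\nabla y)$ satisfy $y_k\rightharpoonup y$ in $V$ and $b_k\nabla y_k\rightharpoonup b\nabla y$ in $L^2$. We use three classical facts [15], [1, Chapter 1].

- **(H1)** H-convergence makes $\mathcal M$ a compact metrizable space.
- **(H2)** If two H-convergent sequences coincide on an open set, their limits coincide a.e. on that set.
- **(H3)** If $D_k\rightharpoonup D$ in $L^2$, $\operatorname{div}D_k$ does not depend on $k$, and $w_k\rightharpoonup w$ in $H^1(\Omega)$, then $D_k\cdot\nabla w_k\to D\cdot\nabla w$ in distributions.

For $\tau\in[0,1]$ and a unit vector $e$, let $g_k$ be the indicator of the set where the fractional part of $kx\cdot e$ is less than $\tau$. For $b,b'\in\mathcal M$, Theorem A.1 shows that $(1-g_k)b+g_kb'$ H-converges to

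$$\operatorname{lam}(b,b';\tau,e)=b+\tau(b'-b)-\tau(1-\tau)\frac{(b'-b)\,ee^T\,(b'-b)}{(1-\tau)\,e\cdot b'e+\tau\,e\cdot be}. \tag{3.1}$$

To a mixture $u$ of $v_0,\dots,v_N$ we associate the pair $(a_u,(1_{E_0},\dots,1_{E_N}))$. Let $\mathcal C$ be the closure of these pairs, for H-convergence in the first component and weak-star convergence in the second. It is metrizable. For $(b,\sigma)\in\mathcal C$, let $y$ be the state given by Theorem 2.1 with $\phi=\sum_i\sigma_i\varphi_{v_i}$, and put

$$J(b,\sigma)=\int_\Omega\sum_{i=0}^N\sigma_iL_{v_i}(y)\,dx .$$

This extends the cost of mixtures. We denote the standard basis of $\mathbb R^{N+1}$ by $\sigma^{(0)},\dots,\sigma^{(N)}$.

**Lemma 3.1.** (i) *$J$ is continuous on $\mathcal C$.*

(ii) *If $(b,\sigma)\in\mathcal C$, then $\big(\operatorname{lam}(b,a_{v_i};\tau,e),\,(1-\tau)\sigma+\tau\sigma^{(i)}\big)\in\mathcal C$.*

*Proof.* (i) Let $(b_k,\sigma^k)\to(b,\sigma)$. The associated pairs $(y_k,\xi_k)$ are bounded in $(V\cap L^\infty)\times L^s$. Along a subsequence, $y_k\to y$ weakly in $V$, strongly in $L^2$ and a.e., and $\xi_k\rightharpoonup\xi\in\beta(y)$.

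By dominated convergence, $\varphi_{v_i}(y_k)\to\varphi_{v_i}(y)$ in $L^2$ and $L_{v_i}(y_k)\to L_{v_i}(y)$ in $L^1$. Thus $\sum_i\sigma_i^k\varphi_{v_i}(y_k)+\xi_k$ converges weakly in $L^2$, hence strongly in $V'$, to $\sum_i\sigma_i\varphi_{v_i}(y)+\xi$. By H-convergence and uniform ellipticity, $y$ is the state of $(b,\sigma)$. The costs converge as well.

(ii) Take mixtures $u_m$ whose pairs tend to $(b,\sigma)$. For fixed $k$, replace $u_m$ by $v_i$ on $\{g_k=1\}$. The boundaries of the layers are negligible. By (H1) and (H2), the new pairs therefore tend, as $m\to\infty$, to

$$\big((1-g_k)b+g_ka_{v_i},\ (1-g_k)\sigma+g_k\sigma^{(i)}\big).$$

This pair belongs to $\mathcal C$, and we let $k\to\infty$. □

### 3.2. *First-Order Effect of the Variations*

A *variation* is a pair $(v,e)$ with $v\in\mathcal U$ and $|e|=1$. We associate with it

$$\begin{aligned}B&=a_v-\bar a-\frac{(a_v-\bar a)\,ee^T\,(a_v-\bar a)}{e\cdot a_ve},\\ f&=\operatorname{div}(B\nabla\bar y)-\varphi_v(\bar y)+\bar\varphi(\bar y)\in V',\\ c&=\int_\Omega[L_v(\bar y)-\bar L(\bar y)]\,dx .\end{aligned} \tag{3.2}$$

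Consider variations $(v_i,e_i)$, $1\le i\le N$, with data $B_i,f_i,c_i$. For $\lambda$ in the simplex $\Lambda=\{\lambda\in\mathbb R_+^N:\sum\lambda_i=1\}$, put $f_\lambda=\sum\lambda_if_i$ and $c_\lambda=\sum\lambda_ic_i$. In this section and the next, $O$ and $o$ refer to $t\searrow0$. They are uniform in $\lambda$ but may depend on the chosen variations.

**Theorem 3.1.** *Let $\bar u$ be stationary. For $t\in(0,1)$ and $\lambda\in\Lambda$ there are $z\in V$ and $\zeta\in L^2(\Omega)$ such that $\zeta\in\gamma(z)$ a.e., $\|\zeta\|_2=O(1)$, and*

$$\|Az+\zeta-tf_\lambda\|_{V'}=o(t),\qquad \int_\Omega G(z)\,dx+tc_\lambda\ge-o(t). \tag{3.3}$$

*Proof.* Starting from $(\bar a,\sigma^{(0)})$, apply Lemma 3.1(ii) successively for $i=1,\dots,N$, with $\tau=t\lambda_i$ and $e=e_i$. Formula (3.1) is smooth in $(b,b',\tau)$, and its denominator is at least $\alpha$. The resulting pair $(b,\sigma)\in\mathcal C$ therefore satisfies, in $L^\infty$,

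$$b=\bar a+t\sum_i\lambda_iB_i+O(t^2),\qquad \sigma_i=t\lambda_i+O(t^2)\ \ (i\ge1),\qquad 1-\sigma_0\le t .$$

On mixtures, the continuous functional $\int_\Omega(1-\sigma_0)\,dx$ majorizes $d(u,\bar u)$. Hence (2.8) and Lemma 3.1(i) give

$$J(b,\sigma)\ge J(\bar u)-o(t). \tag{3.4}$$

Let $(y,\xi)$ correspond to $(b,\sigma)$. This pair is bounded in $(V\cap L^\infty)\times L^s$, independently of $t$ and $\lambda$. Put $z=y-\bar y$ and $\zeta=\bar\varphi(y)-\bar\varphi(\bar y)+\xi-\bar\xi$. Then $\zeta\in\gamma(z)$, $\|\zeta\|_2=O(1)$, and

$$Az+\zeta=\operatorname{div}\big((b-\bar a)\nabla y\big)-\sum_{i\ge1}\sigma_i\,[\varphi_{v_i}(y)-\bar\varphi(y)] .$$

The right-hand side is $O(t)$ in $V'$ and $\zeta z\ge0$, so $\|z\|_V=O(t)$. Consequently $\varphi_{v_i}(y)\to\varphi_{v_i}(\bar y)$ in $L^2$ and $L_{v_i}(y)\to L_{v_i}(\bar y)$ in $L^1$, uniformly in $\lambda$. This proves the first part of (3.3), and also

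$$J(b,\sigma)-J(\bar u)=\int_\Omega[\bar L(y)-\bar L(\bar y)]\,dx+tc_\lambda+o(t).$$

By (2.6) there is $M'\in L^2(\Omega)$, independent of $t$ and $\lambda$, such that the last integral differs from $\int_\Omega G(z)\,dx$ by at most $\|M'1_{\{|z|>1\}}\|_2\|z\|_2=o(t)$. The second part of (3.3) now follows from (3.4). □

## 4. Study of the Secant Problem

### 4.1. *Secant Slopes*

Extend $\gamma(x,\cdot)$ by $-\infty$ to the left of its domain and by $+\infty$ to the right. For $\delta>0$, let $I_\delta^\pm(x)$ and $S_\delta^\pm(x)$ be the infimum and supremum of

$$\{\zeta/z:\ 0<\pm z<\delta,\ \zeta\in\gamma(x,z)\}\subset[0,\infty].$$

These functions are measurable, since by monotonicity it suffices to use rational $z$ and $\zeta=\sup\gamma(x,z)$. The lower and upper Dini derivatives at the origin are

$$D_\pm\gamma=\lim_{\delta\searrow0}I_\delta^\pm,\qquad D^\pm\gamma=\lim_{\delta\searrow0}S_\delta^\pm .$$

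We define $D_\pm G$ and $D^\pm G$ in the same way. They take values in $[-M,M]$.

A *choice of slopes* is a triple $\theta=(\theta_0,\theta_+,\theta_-)$, where $\theta_0\in L^s(\Omega)$ and $\theta_\pm:\Omega\to[0,\infty]$ are measurable. Fix such a choice, and enlarge $M$ so that $|\theta_0|\le M$.

For $t\in(0,1)$ put $\varepsilon=t^3$ and $\eta=t^5$. Let $\gamma_\varepsilon(x,\cdot)$ be the Yosida approximation of $\gamma(x,\cdot)$. It is measurable in $x$, nondecreasing and $1/\varepsilon$-Lipschitz in $z$, and zero at $z=0$. For $z\neq0$ put

$$r(x,z)=\gamma_\varepsilon(x,z)/z,\qquad r_0(x,z)=G(x,z)/z,\qquad \theta_\pm^\varepsilon=\min(\theta_\pm,1/\varepsilon).$$

We define three functions of $(x,z)$ by

$$(q_0,q_+,q_-)=\begin{cases}\big(\max(\theta_0,r_0),\ \min(\theta_+^\varepsilon,r),\ \max(\theta_-^\varepsilon,r)\big)&\text{if } z\ge\eta,\\[2pt] \big(\min(\theta_0,r_0),\ \max(\theta_+^\varepsilon,r),\ \min(\theta_-^\varepsilon,r)\big)&\text{if } z\le-\eta,\end{cases} \tag{4.1}$$

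and by affine interpolation in $z$ on $[-\eta,\eta]$. They are Carathéodory functions with $|q_0|\le M$ and $0\le q_\pm\le1/\varepsilon$.

**Lemma 4.1.** *For a.e. $x$ and all $z,p\in\mathbb R$,*

$$G(z)\le q_0z+2M\eta,\qquad (q_+p^+-q_-p^-)\,z\le p\,\gamma_\varepsilon(z)+2t^2|p| . \tag{4.2}$$

*If $|z|<\delta$ and $\eta<\delta$, then*

$$\min\big(\theta_\pm,(\varepsilon+1/I_\delta^\pm)^{-1}\big)\le q_\pm\le\max(\theta_\pm,S_\delta^\mp), \tag{4.3}$$

$$\min\Big(\theta_0,\inf_{(-\delta,0)}r_0\Big)\le q_0\le\max\Big(\theta_0,\sup_{(0,\delta)}r_0\Big). \tag{4.4}$$

*Proof.* For $|z|\ge\eta$, definition (4.1) gives $G(z)\le q_0z$ and $q_+z\le\gamma_\varepsilon(z)\le q_-z$. For $|z|\le\eta$, the numbers $|G(z)|$ and $|q_0z|$ are at most $M\eta$, while $|q_\pm z|$ and $|\gamma_\varepsilon(z)|$ are at most $\eta/\varepsilon=t^2$. This proves (4.2).

Next we claim that

$$(\varepsilon+1/I_\delta^\pm)^{-1}\le r(z)\le S_\delta^\pm\qquad\text{for }0<\pm z<\delta .$$

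Write $z=z'+\varepsilon\zeta$ with $\zeta=\gamma_\varepsilon(z)\in\gamma(z')$. Since $z'\zeta\ge0$, the point $z'$ lies between $0$ and $z$. If $z'\ne0$, then $r=m/(1+\varepsilon m)$ with $m=\zeta/z'\in[I_\delta^\pm,S_\delta^\pm]$. If $z'=0$, then $r=1/\varepsilon$, and $S_\delta^\pm=\infty$ because $\gamma(0)$ contains $z/\varepsilon$. The claim holds in both cases.

Now (4.3) and (4.4) follow from (4.1) when $|z|\ge\eta$, and they are preserved by the interpolation. □

### 4.2. *Approximate Optimality Conditions*

**Theorem 4.1.** *Let $\bar u$ be stationary, and let finitely many variations be given. For $t\in(0,1)$ there are $z\in V$ and $p\in V\cap L^\infty(\Omega)$ such that $\|z\|_V=O(t)$ and*

$$A^*p+q_+(\cdot,z)\,p^+-q_-(\cdot,z)\,p^-=q_0(\cdot,z), \tag{4.5}$$

$$c_i+\langle f_i,p\rangle\ge-o(1),\qquad i=1,\dots,N. \tag{4.6}$$

*Moreover $\|p\|_V+\|p\|_\infty\le C_2$, where $C_2$ depends neither on $t$ nor on the variations.*

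*Proof.* For $\lambda\in\Lambda$, let $z_\lambda\in V$ solve

$$Az_\lambda+\gamma_\varepsilon(z_\lambda)=tf_\lambda . \tag{4.7}$$

The operator is strongly monotone and Lipschitz. Thus $z_\lambda$ exists, is unique, depends continuously on $\lambda$, and satisfies $\|z_\lambda\|_V=O(t)$.

Let $(\hat z,\hat\zeta)$ be given by Theorem 3.1, and put $\zeta_\lambda=\gamma_\varepsilon(z_\lambda)$. As $\zeta_\lambda\in\gamma(z_\lambda-\varepsilon\zeta_\lambda)$, monotonicity gives

$$(\zeta_\lambda-\hat\zeta)(z_\lambda-\hat z)\ge\varepsilon\zeta_\lambda(\zeta_\lambda-\hat\zeta)\ge-\varepsilon\hat\zeta^2/4 .$$

Testing the difference of the two equations with $z_\lambda-\hat z$, we obtain

$$\alpha\|z_\lambda-\hat z\|_V^2\le o(t)\|z_\lambda-\hat z\|_V+O(t^3).$$

Hence $\|z_\lambda-\hat z\|_V=o(t)$, and (3.3) implies

$$\int_\Omega G(z_\lambda)\,dx+tc_\lambda\ge-o(t). \tag{4.8}$$

Let $p_\lambda$ solve (4.5) with $z=z_\lambda$. This operator too is strongly monotone and Lipschitz, so $p_\lambda$ exists and is unique. Estimate (2.7), with the ellipticity constant of $\bar a$, gives the stated bound with $C_2=C_1\|M\|_s$.

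For fixed $t$, the map $\lambda\mapsto p_\lambda$ is continuous into $V$. Indeed, by strong monotonicity, $\|p_{\lambda'}-p_\lambda\|_V$ is at most a constant times

$$\|q_0(z_{\lambda'})-q_0(z_\lambda)\|_2+\sum_\pm\big\|\big(q_\pm(z_{\lambda'})-q_\pm(z_\lambda)\big)p_\lambda^\pm\big\|_2 ,$$

which tends to $0$ as $\lambda'\to\lambda$ by dominated convergence.

Using (4.2), (4.5) and (4.7), we find

$$\begin{aligned}\int_\Omega G(z_\lambda)\,dx&\le\langle Az_\lambda,p_\lambda\rangle+\int_\Omega(q_+p_\lambda^+-q_-p_\lambda^-)z_\lambda\,dx+O(t^5)\\ &\le\langle Az_\lambda+\gamma_\varepsilon(z_\lambda),p_\lambda\rangle+O(t^2)\\&=t\langle f_\lambda,p_\lambda\rangle+O(t^2).\end{aligned}$$

Define the continuous map $F:\Lambda\to\mathbb R^N$ by $F_i(\lambda)=c_i+\langle f_i,p_\lambda\rangle$. With (4.8), we have shown that

$$\lambda\cdot F(\lambda)\ge-o(1)\qquad\text{uniformly in }\lambda\in\Lambda . \tag{4.9}$$

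By Brouwer's theorem, $\lambda\mapsto\operatorname{Proj}_\Lambda(\lambda-F(\lambda))$ has a fixed point $\lambda$. It satisfies $F(\lambda)\cdot(\lambda'-\lambda)\ge0$ for all $\lambda'\in\Lambda$. Taking the vertices for $\lambda'$ gives $F_i(\lambda)\ge\lambda\cdot F(\lambda)$ for every $i$. By (4.9), the pair $(z_\lambda,p_\lambda)$ satisfies (4.6). □

## 5. Back to the Original Problem

For $v\in\mathcal U$, $p\in V$ and $|e|=1$, define the Hamiltonian along $\bar y$ and a correction term, both functions of $x$:

$$H(v,p)=L_v(\bar y)-p\,\varphi_v(\bar y)-\nabla p\cdot a_v\nabla\bar y,$$

$$W(v,p,e)=\frac{\big(\nabla p\cdot(a_v-\bar a)e\big)\,\big(e\cdot(a_v-\bar a)\nabla\bar y\big)}{e\cdot a_ve}.$$

For a choice of slopes $\theta$, put

$$\underline\chi_\pm=\min(\theta_\pm,D_\pm\gamma),\qquad \overline\chi_\pm=\max(\theta_\pm,D^\mp\gamma).$$

We use the convention $0\cdot\infty=0$.

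**Theorem 5.1.** *Under the hypotheses of Section 2, let $\bar u$ be stationary, for instance a solution of* (2.3). *For every choice of slopes $\theta$ there exist $\bar p\in V\cap L^\infty(\Omega)$, $\ell\in L^s(\Omega)$ and nonnegative $\rho_+,\rho_-\in V'$ with the following properties.*

(i) *The adjoint equation and the sign condition hold:*

$$A^*\bar p+\rho_+-\rho_-=\ell,\qquad \min(\theta_0,D_-G)\le\ell\le\max(\theta_0,D^+G)\ \text{ a.e.}, \tag{5.1}$$

$$\langle\rho_+,\bar p^-\rangle=\langle\rho_-,\bar p^+\rangle=0. \tag{5.2}$$

(ii) *For each sign and every nonnegative $\psi\in V$,*

$$\langle\rho_\pm,\psi\rangle\ge\int_\Omega\underline\chi_\pm\,\bar p^\pm\,\psi\,dx. \tag{5.3}$$

*If moreover $\psi$ is bounded and $\psi\max(\theta_\pm,S_\delta^\mp)\in L^1(\Omega)$ for some $\delta>0$, then*

$$\langle\rho_\pm,\psi\rangle\le\int_\Omega\overline\chi_\pm\,\bar p^\pm\,\psi\,dx. \tag{5.4}$$

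(iii) *For every $v\in\mathcal U$,*

$$H(\bar u,\bar p)\le H(v,\bar p)+\min_{|e|=1}W(v,\bar p,e)\qquad\text{a.e. on }\Omega. \tag{5.5}$$

*Proof.* (a) *Passage to the limit.* Since $\mathbb R\times V'$ is separable, there is a sequence of variations whose pairs $(c_i,f_i)$ are dense in the set of all pairs $(c,f)$ given by (3.2). Apply Theorem 4.1 to the first $k$ variations, with $t=t_k\le1/k$ sufficiently small. We obtain $z_k$ and $p_k$ with

$$\|z_k\|_V\le1/k,\qquad c_i+\langle f_i,p_k\rangle\ge-1/k\quad(i\le k).$$

Let $q_{0,k}$ and $q_{\pm,k}$ be the corresponding coefficients in (4.5), and put $\rho_{\pm,k}=q_{\pm,k}\,p_k^\pm$. Along a subsequence, $z_k\to0$ a.e., $p_k\to\bar p$ weakly in $V$ and a.e., and $q_{0,k}\rightharpoonup\ell$ in $L^s$. Then $\|\bar p\|_\infty\le C_2$ and $p_k^\pm\rightharpoonup\bar p^\pm$ in $V$.

Letting $k\to\infty$ and then $\delta\to0$ in (4.3) gives

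$$\underline\chi_\pm\le\liminf_kq_{\pm,k}\le\limsup_kq_{\pm,k}\le\overline\chi_\pm\qquad\text{a.e.} \tag{5.6}$$

In the same way, (4.4) places the lower and upper pointwise limits of $q_{0,k}$ between the bounds in (5.1). As $|q_{0,k}|\le M$, Fatou's lemma on arbitrary measurable sets gives these bounds for $\ell$.

(b) *The multipliers.* Let $\psi\in V$ be bounded and nonnegative. Test (4.5) with $\pm\psi\min(p_k^\pm/\kappa,1)$. The term in which the gradient falls on the truncation is nonnegative. Dropping it and letting $\kappa\searrow0$, we obtain

$$0\le\int_\Omega\rho_{\pm,k}\,\psi\,dx\le\int_{\{\pm p_k>0\}}M\psi\,dx-\langle A\psi,p_k^\pm\rangle . \tag{5.7}$$

By truncation this holds for all nonnegative $\psi\in V$. Applying it to $|\psi|$ shows that $\rho_{+,k}$ and $\rho_{-,k}$ are bounded in $V'$. Along a further subsequence they converge weakly to nonnegative $\rho_\pm$, and (5.1) follows.

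Take $\psi=\bar p^\mp$ in (5.7). The integral on the right tends to $0$ by a.e. convergence, and $\langle A\bar p^\mp,p_k^\pm\rangle\to\langle A\bar p^\mp,\bar p^\pm\rangle=0$. This proves (5.2).

(c) *The two estimates.* Fatou's lemma and (5.6) give (5.3). For $\psi$ and $\delta$ as in (5.4), set

$$\psi_k=\big(\psi-\|\psi\|_\infty|z_k|/\delta\big)^+ .$$

Then $0\le\psi_k\le\psi$, and $\psi_k\to\psi$ strongly in $V$. Therefore $\int_\Omega\rho_{\pm,k}\psi_k\,dx\to\langle\rho_\pm,\psi\rangle$.

Also $\psi_k=0$ where $|z_k|\ge\delta$. For large $k$, (4.3) thus yields

$$\rho_{\pm,k}\,\psi_k\le C_2\,\psi\max(\theta_\pm,S_\delta^\mp)\in L^1(\Omega).$$

Fatou's lemma for upper limits and (5.6) now give (5.4).

(d) *The minimum condition.* We have $c_i+\langle f_i,\bar p\rangle\ge0$ for all $i$. By density, every variation $(v,e)$ satisfies

$$0\le c+\langle f,\bar p\rangle=\int_\Omega\big[H(v,\bar p)-H(\bar u,\bar p)+W(v,\bar p,e)\big]\,dx .$$

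Replace $v$ by the mixture equal to $v$ on a measurable set $E$ and to $\bar u$ elsewhere. The integrand then vanishes outside $E$. Since $E$ is arbitrary, the original integrand is nonnegative a.e. A countable dense set of directions $e$ gives (5.5). □

**Remark 5.1.** If $a$ does not depend on $u$, then $W=0$. If $n\ge2$, then $\min_eW\le0$, because $e$ can be taken orthogonal to $(a_v-\bar a)\nabla\bar y$. In both cases (5.5) implies $H(\bar u,\bar p)\le H(v,\bar p)$. For scalar coefficients and $n\ge2$,

$$\min_{|e|=1}W=\frac{(a_v-\bar a)^2}{2a_v}\big(\nabla\bar y\cdot\nabla\bar p-|\nabla\bar y|\,|\nabla\bar p|\big),$$

which is the term known for equations [13], [20].

Under the hypotheses of [4], take $\theta_0=\bar L_y'(\bar y)$ and $\rho=\rho_+-\rho_--\bar\varphi_y'(\bar y)\bar p$. We recover the adjoint equation and the minimum condition of [4, Theorem 5.1]. The description of $\rho$ as a limit of smoothed multipliers is replaced by the intrinsic conditions (5.2)–(5.4).

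We now examine what these conditions say for particular graphs.

**Corollary 5.1.** *Let $\omega\subset\Omega$ be open. Suppose that on each compact subset of $\omega$ the functions $\theta_\pm$ and, for some $\delta>0$, the functions $S_\delta^\pm$ are integrable. Then* (5.1), (5.3) *and* (5.4) *imply*

$$A^*\bar p+\chi\bar p=\ell\ \text{ in }\omega,\qquad \underline\chi_\pm\le\chi\le\overline\chi_\pm\ \text{ a.e. on }\omega\cap\{\pm\bar p>0\}, \tag{5.8}$$

*for some nonnegative $\chi\in L^1_{\rm loc}(\omega)$.*

*Proof.* In $\omega$, the distribution $\rho_\pm$ lies between the locally integrable functions $\underline\chi_\pm\bar p^\pm$ and $\overline\chi_\pm\bar p^\pm$. It is therefore a function with the same bounds. Put $\chi=\rho_\pm/\bar p^\pm$ on $\{\pm\bar p>0\}$ and $\chi=\theta_+$ on $\{\bar p=0\}$. □

Suppose that $\bar\varphi$ is locally Lipschitz in $y$ with constants in $L^s$. The condition on $S_\delta^\pm$ then holds on the open set where $\beta$ is Lipschitz near $\bar y(x)$.

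With $\theta_\pm=D_\pm\gamma$, the potential $\chi$ lies in the interval spanned by the four Dini derivatives. In particular it equals the derivative wherever the derivative exists. For $\beta(y)=2y+y^2\sin(1/y)$ and $\varphi$ independent of $y$, we get $\chi=2$ on $\{\bar y=0\}$, whereas Clarke's gradient there is $[1,3]$.

At a corner with one-sided derivatives $\gamma_-'<\gamma_+'$, any choice $\theta_+\in[\gamma_-',\gamma_+']$ gives $\chi=\theta_+$ where $\bar p>0$. If $\gamma_+'<\gamma_-'$, the slope can be prescribed in the same way where $\bar p<0$.

**Remark 5.2.** Infinite derivatives are allowed. Suppose that the four Dini derivatives of $\gamma$ have a common value $\chi(x)\in[0,\infty]$, and that $S_\delta^\pm\le C\chi+m$ for some $\delta>0$ and $m\in L^1(\Omega)$. Take $\theta_\pm=\chi$. By (5.3), $\bar p$ belongs to $V_\chi=\{\psi\in V:\int\chi\psi^2<\infty\}$.

For nonnegative $\psi\in V_\chi$, the functions $\min((\psi-1/j)^+,j)$ are at most $j\psi^2$, so they are admissible in (5.4). Letting $j\to\infty$ gives

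$$\langle A\psi,\bar p\rangle+\int_\Omega\chi\bar p\psi\,dx=\int_\Omega\ell\psi\,dx\qquad\text{for all }\psi\in V_\chi .$$

For $\beta(y)=\operatorname{sgn}(y)|y|^r$, $0<r<1$, and $\varphi=-u$, this is the weighted adjoint equation of Christof [5]. Here it also holds with nonconvex controls in the principal part.

**Remark 5.3.** If $\beta$ jumps at a value which $\bar y$ crosses, then $S_\delta^\pm$ is in general not integrable near that level set. Theorem 5.1 gives sign conditions and the lower estimate there, but it does not determine a surface part of the multiplier. Surface terms are studied, under structural assumptions, in [7].

We next consider the obstacle graph, that is, the subdifferential of the indicator of $[0,\infty)$.

**Corollary 5.2.** *Let $\beta$ be the obstacle graph and $\bar u$ be stationary. Assume that $\bar\varphi$ is locally Lipschitz in $y$ with constants in $L^s(\Omega)$, and that $\bar\varphi(x,\cdot)$ and $\bar L(x,\cdot)$ are differentiable at $\bar y(x)$ for a.e. $x$. Then there are $\bar p\in V\cap L^\infty(\Omega)$ and nonnegative $\nu_\pm\in V'$, supported in $\{\bar y=0\}$, which satisfy* (5.5) *and*

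$$A^*\bar p+\bar\varphi_y'(\bar y)\bar p+\nu_+-\nu_-=\bar L_y'(\bar y),\qquad \langle\nu_\pm,\bar p^\mp\rangle=0,\qquad \bar\xi\,\bar p=0\ \text{ a.e.}$$

*In addition, one may require either of the following:*

(a) *$\bar p\ge0$ a.e. on $\{\bar y=0\}$;*

(b) *$\langle\nu_-,\psi\rangle=0$ for every $\psi\in V$ vanishing a.e. on $\{\bar\xi<0\}$.*

*Proof.* All Dini derivatives of $\gamma$ are at least $\bar\varphi_y'(\bar y)$, with equality on $\{\bar y>0\}$. Moreover $D_-\gamma=\infty$ on $\{\bar y=0\}$ and $D_+\gamma=\infty$ on $\{\bar\xi<0\}$.

Take $\theta_0=\bar L_y'(\bar y)$. Take $\theta_\pm=\infty$ on $\{\bar y=0\}$ in case (a), and on $\{\bar\xi<0\}$ in case (b). Elsewhere take $\theta_\pm=\bar\varphi_y'(\bar y)$. Put $\nu_\pm=\rho_\pm-\bar\varphi_y'(\bar y)\bar p^\pm$.

By (5.3), $\nu_\pm\ge0$, and $\bar p^\pm=0$ a.e. where $\underline\chi_\pm=\infty$. This gives $\bar\xi\bar p=0$, and (a) in the first case. The orthogonality relations follow from (5.2), and the supports from Corollary 5.1 with $\omega=\{\bar y>0\}$.

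On $\{\bar\xi=0\}$, the function $S_1^+$ is integrable and $D^+\gamma=\bar\varphi_y'(\bar y)$. In the second case, (5.4) therefore gives (b) for bounded nonnegative $\psi$. Truncation and linearity give it for all the stated $\psi$. □

The support and complementarity conditions extend those of [4, Theorem 5.2]. The alternatives (a) and (b) are analogous to the branches in [9].

Finally we show that, in the Lipschitz case with one-sided derivatives, Theorem 5.1 loses no first-order information.

**Theorem 5.2.** *In addition to the hypotheses of Section 2, assume that:*

- *$a$ does not depend on $u$, and $\beta$ is a locally Lipschitz function on $\mathbb R$;*
- *$\varphi_u(x,0)$, and the Lipschitz constants of $\varphi_u(x,\cdot)$ and $L_u(x,\cdot)$ on each bounded interval, are bounded uniformly in $x$ and $u\in\mathcal U$;*
- *for a.e. $x$, $\gamma(x,\cdot)$ and $G(x,\cdot)$ have one-sided derivatives $\gamma_\pm'(x)$ and $G_\pm'(x)$ at $0$.*

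*Then the following are equivalent:*

(i) *$\bar u$ is stationary;*

(ii) *for every choice of slopes there are $\bar p,\ell,\rho_\pm$ as in Theorem 5.1;*

(iii) *$J(u)\ge J(\bar u)-o(d(u,\bar u))$ as $d(u,\bar u)\to0$, $u\in\mathcal U$.*

*Proof.* Only (ii) ⇒ (iii) remains to be proved. Let $u\in\mathcal U$, and put $E=\{u\ne\bar u\}$, $d=\operatorname{mes}E$, $y=y_u$ and $z=y-\bar y$. The constants below do not depend on $u$. The states are uniformly bounded, and

$$Az+\gamma(z)=h,\qquad h=\bar\varphi(y)-\varphi_u(y),\qquad |h|\le C1_E .$$

By (2.7), $\|z\|_\infty\le Cd^{1/s}$. We may thus assume that $\|z\|_\infty\le1$.

Write $\gamma(z)=rz$ with $r$ bounded and nonnegative. For $f\in L^s$, let $w\in V$ solve $A^*w+rw=f$. Then $\int fz=\int hw\le Cd\|f\|_s$, again by (2.7). Hence

$$\|z\|_{s'}\le Cd,\qquad 1/s+1/s'=1 . \tag{5.9}$$

Choose $(\theta_0,\theta_+,\theta_-)=(G_+',\gamma_+',\gamma_+')$ on $\{z\ge0\}$ and $(G_-',\gamma_-',\gamma_-')$ on $\{z<0\}$. Let $m_\tau(x)$ be the supremum, over both signs and $0<\pm z'\le\tau$, of

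$$|\gamma(x,z')/z'-\gamma_\pm'(x)|+|G(x,z')/z'-G_\pm'(x)| .$$

These functions do not depend on $u$. They are uniformly bounded for $\tau\le1$ and tend to $0$ a.e. as $\tau\to0$, hence in $L^s$. With $\tau=\|z\|_\infty$, (5.9) gives

$$\|\gamma(z)-\theta_+z\|_1+\|G(z)-\theta_0z\|_1\le\|m_\tau\|_s\|z\|_{s'}=o(d). \tag{5.10}$$

Take multipliers for this $\theta$. Corollary 5.1 applies with $\omega=\Omega$. Both $\chi$ and $\ell$ are uniformly bounded, so $\|\bar p\|_\infty\le C$.

On $\{z>0\}$ we have $\ell\le\theta_0$, and (5.8) gives $\chi\ge\theta_+$ where $\bar p>0$ and $\chi\le\theta_+$ where $\bar p<0$. On $\{z<0\}$ these three inequalities are reversed. Therefore

$$\ell z\le\theta_0z,\qquad \chi\bar pz\ge\theta_+\bar pz\qquad\text{a.e.}$$

Together with (5.10), this yields

$$\int_\Omega G(z)\,dx\ge\langle Az,\bar p\rangle+\int_\Omega\chi\bar pz\,dx-o(d)\ge\int_\Omega h\bar p\,dx-o(d).$$

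It follows that

$$J(u)-J(\bar u)\ge\int_E\big[L_u(y)-\bar L(y)-\bar p\,(\varphi_u(y)-\bar\varphi(y))\big]\,dx-o(d).$$

Replacing $y$ by $\bar y$ changes this integral by at most $Cd\|z\|_\infty=o(d)$. The integrand then becomes $H(u,\bar p)-H(\bar u,\bar p)$, which is nonnegative by (5.5). □

**Remark 5.4.** A single multiplier in Clarke's gradient is not enough for Theorem 5.2. Let $w_j\in V$ solve $-\Delta w_j+jw_j=1$ for $j=0,1$, so that $w_1\le w_0$ and $w_1\ne w_0$. Consider

$$-\Delta y+y^+=u,\qquad K=[0,1],\qquad L=y-w_0(x)u,\qquad \bar u=0 .$$

Here $H(v,p)=(p-w_0)v$. The costate $p=w_0$ satisfies the minimum condition, and it solves the adjoint equation with $\chi=0$. This potential belongs to Clarke's gradient and is even a limit of derivatives of $\beta$.

For $\theta_0=\theta_\pm=1$, however, (5.8) gives $\bar p\ge0$ and $\chi=1$ on $\{\bar p>0\}$. Thus $\bar p=w_1$, and (5.5) fails for $v=1$. Theorem 5.1 therefore shows that $\bar u$ is not stationary.

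## Appendix

The lamination formula is classical [15], [1]. Since we need it for measurable phases, we include the proof, which follows the compensated compactness argument of Murat and Tartar.

**Theorem A.1.** *For $b,b'\in\mathcal M$, the sequence $b_k=(1-g_k)b+g_kb'$ H-converges to $\operatorname{lam}(b,b';\tau,e)$.*

*Proof.* By (H1), it suffices to identify the limit $b^*$ of any convergent subsequence. Given $y\in V$, let $y_k\in V$ solve $\operatorname{div}(b_k\nabla y_k)=\operatorname{div}(b^*\nabla y)$. Then

$$E_k:=\nabla y_k\rightharpoonup E:=\nabla y,\qquad D_k:=b_kE_k\rightharpoonup D:=b^*E .$$

Let $P$ be the orthogonal projection onto $e^\perp$, and put $Z_k=(e\cdot D_k,PE_k)$ and $Z=(e\cdot D,PE)$. The field $g_ke$ is a gradient, and $g_ke'$ is divergence free for each $e'\perp e$. Since $g_k\to\tau$ weak-star, (H3) and boundedness give $g_kZ_k\rightharpoonup\tau Z$ in $L^2$.

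For $m\in\mathcal M$, the linear map $X\mapsto(e\cdot m(x)X,PX)$ has an inverse $T_m(x)$, which is bounded and measurable in $x$. We have

$$E_k=T_b(1-g_k)Z_k+T_{b'}g_kZ_k,\qquad D_k=bT_b(1-g_k)Z_k+b'T_{b'}g_kZ_k .$$

With $X=T_bZ$ and $Y=T_{b'}Z$, passing to the limit gives

$$E=(1-\tau)X+\tau Y,\qquad D=(1-\tau)bX+\tau b'Y .$$

Since $PX=PY$, there is a scalar function $\kappa$ such that $X=E-\tau\kappa e$ and $Y=E+(1-\tau)\kappa e$. The relation $e\cdot bX=e\cdot b'Y$ then yields

$$\kappa=-\frac{e\cdot(b'-b)E}{(1-\tau)\,e\cdot b'e+\tau\,e\cdot be}.$$

Consequently

$$D=\big(b+\tau(b'-b)\big)E+\tau(1-\tau)\kappa\,(b'-b)e=\operatorname{lam}(b,b';\tau,e)\,E .$$

As $y\in V$ is arbitrary, $b^*=\operatorname{lam}(b,b';\tau,e)$ a.e. □
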